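# A Dimension-Dependent Stepsize Limit for Projection and Contraction with Extrapolation from the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the constant $\mu$ in the adaptive stepsize rule of Shehu and Bai's projection and contraction algorithm can be on Lipschitz pseudo-monotone variational inequalities. For every $\mu>1/2$, we construct a strongly pseudo-monotone problem on a polytope on which the algorithm falls into a cycle. Conversely, under their assumptions on the operator and the anchoring weights, we prove strong convergence for all $\mu\le 1/2$ and all contraction parameters $\gamma\in[0,2)$. For these $\gamma$, the exact limit in infinite-dimensional Hilbert spaces is therefore $1/2$. In $\mathbb R^m$ the limit is strictly larger, and for large $m$ it lies between $1/2+c_\gamma m^{-6}$ and $1/2+Cm^{-1/5}$.

**Keywords:** extrapolation from the past, pseudo-monotone variational inequality, adaptive stepsize, counterexample

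**AMS subject classifications.** 65K15, 47J20, 90C33

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$ and let $F:\mathbb H\to\mathbb H$. We consider the problem of finding $x\in\mathcal C$ with

$$\langle Fx,z-x\rangle\ge0,\qquad\forall z\in\mathcal C,\tag{1.1}$$

whose solution set $\mathcal S$ is assumed to be nonempty.

Several methods for (1.1) need only one new value of $F$ per iteration, following an idea of Popov [9]. One of them is the forward-backward-forward method with extrapolation from the past [2]:

$$y_n=P_{\mathcal C}(x_n-\lambda_nFy_{n-1}),\qquad x_{n+1}=y_n+\lambda_n(Fy_{n-1}-Fy_n).\tag{1.2}$$

This is a form of the forward-reflected-backward method of Malitsky and Tam [8], which converges for monotone $L$-Lipschitz $F$ and constant stepsizes below $1/(2L)$. Tongnoi [13] studied (1.2) for pseudo-monotone operators and with adaptive stepsizes.

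Shehu and Bai [12] added a Halpern anchor and a contraction step with parameter $\gamma$ to (1.2). Their algorithm, PCM-ep, uses a stepsize rule of the type in [7]:

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|y_{n-1}-y_n\|}{\|Fy_{n-1}-Fy_n\|},\ \lambda_n+\tau_n\Big\},\tag{1.3}$$

where the first entry is omitted if $Fy_{n-1}=Fy_n$. They proved strong convergence under conditions equivalent to

$$0<\gamma<1,\qquad \mu^2<\frac{1-\gamma}{4-3\gamma}.\tag{1.4}$$

These force $\mu<1/2$, and their comparative experiments use $\mu\approx0.15$. They asked whether the bound on $\mu$ can be relaxed.

The closest obstructions known to us are planar rotations. With $\mathcal C=\mathbb R^2$, a rotation makes (1.2) fail at $\lambda L=1/\sqrt3$; see [10, 11]. Recently, Shehu [11] showed that for monotone *inclusions* the method already fails at $\lambda L=1/2$. His example replaces $P_{\mathcal C}$ by the resolvent of a skew operator, so it is not an instance of (1.1). Neither example decides the range $1/2\le\mu<1/\sqrt3$ for variational inequalities.

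**Our Contributions.** For Lipschitz pseudo-monotone operators (Assumption 3.1), the answer depends on the dimension.

- **Cycles for every $\mu>1/2$:** For any choice of the remaining parameters, with anchoring weights tending to zero and summable $\tau_n$, PCM-ep cycles on some polytope. The operator is a positive function times the gradient of a strongly convex function, and the dimension is $O((\mu-1/2)^{-5})$ as $\mu\downarrow1/2$.
- **Convergence up to and including $1/2$:** With the anchoring conditions of [12], the region (1.4) can be enlarged to $0\le\gamma<2$, $0<\mu\le1/2$.
- **A larger limit in each finite dimension:** Under the same conditions, convergence in $\mathbb R^m$ persists for $\mu\le1/2+c_\gamma m^{-6}$. Thus no family of examples of bounded dimension can show that $1/2$ is sharp.

**Outline.** Section 2 lists the tools we use. Section 3 recalls the algorithm and proves the convergence results. Section 4 constructs the counterexamples, and Section 5 discusses what remains open.

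## 2 Preliminaries

**Definition 2.1** *An operator $F:\mathbb H\to\mathbb H$ is* pseudo-monotone *if, for all $u,v\in\mathbb H$, $\langle Fv,u-v\rangle\ge0$ implies $\langle Fu,u-v\rangle\ge0$. It is* strongly pseudo-monotone *if the same hypothesis implies $\langle Fu,u-v\rangle\ge\eta\|u-v\|^2$ for a fixed $\eta>0$.*

Recall that $y=P_{\mathcal C}(x)$ if and only if $y\in\mathcal C$ and $\langle x-y,z-y\rangle\le0$ for all $z\in\mathcal C$.

**Lemma 2.1** [3] *Let $F$ be continuous and pseudo-monotone. A point $z\in\mathcal C$ lies in $\mathcal S$ if and only if $\langle Fx,x-z\rangle\ge0$ for all $x\in\mathcal C$. In particular, $\mathcal S$ is closed and convex.*

**Lemma 2.2** (cf. [14]) *Let $b_n,\varepsilon_n,\theta\ge0$ and $\alpha_n\in[0,1]$, with $\sum\alpha_n=\infty$ and $\sum\varepsilon_n<\infty$. If $b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\theta+\varepsilon_n$ for all large $n$, then $\limsup b_n\le\theta$.*

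**Lemma 2.3** (Johnson–Lindenstrauss [5]) *Let $V$ be a nonempty finite subset of a Euclidean space and $0<\varepsilon<1$. There is a linear map $\Pi$ into $\mathbb R^d$, with $d=O(\varepsilon^{-2}\log(2|V|))$, such that $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$ for all $u,v\in V$.*

## 3 Convergence Results

### 3.1 The Algorithm

We use the assumption of [12]. As in the definitions and proofs there, pseudo-monotonicity and Lipschitz continuity are understood on all of $\mathbb H$.

**Assumption 3.1** *$F$ is pseudo-monotone and $L$-Lipschitz continuous, and $Fz=0$ whenever $z_n\rightharpoonup z$ and $\liminf\|Fz_n\|=0$.*

The last condition is automatic in finite dimension.

**Algorithm 3.1** (PCM-ep [12]) *Choose $\mu,\lambda_0>0$, $\gamma\ge0$, a sequence $\alpha_n\in[0,1)$ with $\alpha_n\to0$, a summable sequence $\tau_n\ge0$, and $x_0,y_{-1}\in\mathbb H$. For $n\ge0$, compute*

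$$\begin{cases}w_n=\alpha_nx_0+(1-\alpha_n)x_n,\\ y_n=P_{\mathcal C}(w_n-\lambda_nFy_{n-1}),\\ u_n=y_n+e_n,\quad\text{where } e_n=\lambda_n(Fy_{n-1}-Fy_n),\\ x_{n+1}=u_n-\gamma\beta_nd_n,\quad\text{where } d_n=w_n-u_n.\end{cases}$$

*Here $\beta_n=\max\{\langle e_n,d_n\rangle,0\}/\|d_n\|^2$, with $\beta_n=0$ if $d_n=0$. Update $\lambda_n$ by (1.3).*

Throughout this section, Assumption 3.1 holds, $\gamma\in[0,2)$ and $x^*=P_{\mathcal S}(x_0)$. We write

$$s_n=y_n-y_{n-1},\qquad q_n=x_{n+1}-y_n,\qquad \kappa=\max\{4\mu^2-1,0\},$$

$$\nu_n=w_n-\lambda_nFy_{n-1}-y_n=\alpha_n(x_0-x_n)+q_{n-1}-s_n-\lambda_nFy_{n-1}.\tag{3.1}$$

Then $d_n=\nu_n+\lambda_nFy_n$, and

$$\langle\nu_n,z-y_n\rangle\le0,\qquad\forall z\in\mathcal C.\tag{3.2}$$

**Lemma 3.1** *We have $\lambda_n\to\lambda>0$, and there is a summable sequence $\varepsilon_n\ge|\lambda_{n+1}-\lambda_n|$ such that*

$$4\|q_n\|^2+4\gamma(2-\gamma)\beta_n^2\|d_n\|^2=4\|e_n\|^2\le t_n^2\|s_n\|^2,\qquad t_n:=\sqrt{1+\kappa+\varepsilon_n}.$$

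*Proof.* By (1.3), $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ and $\lambda_{n+1}-\lambda_n\le\tau_n$. Hence $\{\lambda_n\}$ has bounded variation and a positive limit. The inequality follows from $\|e_n\|\le\mu(\lambda_n/\lambda_{n+1})\|s_n\|$. The equality follows from $q_n=e_n-\gamma\beta_nd_n$ and $\beta_n\langle e_n,d_n\rangle=\beta_n^2\|d_n\|^2$. □

### 3.2 Strong Convergence Analysis

For $n\ge1$, define

$$a_n=\|x_n-x^*\|^2+\|q_{n-1}\|^2,\qquad h_n=\|x_0-x^*\|^2-\|x_0-y_n\|^2,$$

$$D_n=\tfrac12\|s_n-2q_{n-1}\|^2+\tfrac12\big(t_n^2\|s_n\|^2-4\|q_n\|^2\big)+2\langle\nu_n,y_n-x^*\rangle+2\lambda_n\langle Fy_n,y_n-x^*\rangle.$$

All four terms of $D_n$ are nonnegative, by Lemma 3.1, (3.2) and Lemma 2.1. Consequently,

$$\|s_n-2q_{n-1}\|\le\sqrt{2D_n},\qquad\big|t_n\|s_n\|-2\|q_n\|\big|\le\sqrt{2D_n},\qquad\|q_n-e_n\|^2\le\frac{\gamma D_n}{2(2-\gamma)}.\tag{3.3}$$

**Lemma 3.2** *For $n\ge1$,*

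$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nh_n-(1-\alpha_n)D_n+\tfrac12(\kappa+\varepsilon_n+\alpha_n)\|s_n\|^2.$$

*Proof.* The function $\ell(x)=\|x-x^*\|^2-\|x-y_n\|^2$ is affine with gradient $2(y_n-x^*)$. Since $x_{n+1}=w_n-(1+\gamma\beta_n)d_n$ and $\langle d_n,y_n-x^*\rangle\ge0$, we have

$$\ell(x_{n+1})\le\alpha_n\ell(x_0)+(1-\alpha_n)\ell(x_n)-2\langle d_n,y_n-x^*\rangle.$$

Here $\ell(x_{n+1})=a_{n+1}-2\|q_n\|^2$ and $\ell(x_0)=h_n$. Also, $x_n-y_n=q_{n-1}-s_n$ gives

$$\ell(x_n)=a_n-\tfrac12\|s_n\|^2-\tfrac12\|s_n-2q_{n-1}\|^2.$$

Substitute these values and use the nonnegativity of the terms of $D_n$. □

When $\mu\ge1/2$, Lemma 3.2 contains no negative multiple of $\|s_n\|^2$. The next two lemmas control $s_n$ through (3.2) instead.

**Lemma 3.3** *For every $\theta>0$ there is $K$ such that, for all large $n$,*

$$\|s_n\|^2\le\theta(1+a_n)+K(D_n+D_{n-1}+D_{n-2}).$$

*Proof.* Otherwise, there is a subsequence along which $\sigma:=\|s_n\|$ satisfies $\sigma^2>\theta(1+a_n)$ and $D_n+D_{n-1}+D_{n-2}=o(\sigma^2)$.

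The vectors $x_n-x^*$, $q_{n-1}$ and $y_{n-1}-x^*$ are then $O(\sigma)$. By (3.3), so are $s_{n-1}$, $q_{n-2}$, $y_{n-2}-x^*$ and $x_{n-1}-x^*$. Since $\sigma^2>\theta$ and $F$ is Lipschitz, so are $Fy_{n-1}$ and $Fy_{n-2}$. Thus (3.1) and (3.3) give

$$\nu_j=-\tfrac12s_j-\lambda Fy_{j-1}+o(\sigma)\quad(j=n-1,n),\qquad\tfrac12s_n=\lambda(Fy_{n-2}-Fy_{n-1})+o(\sigma).$$

It follows that $\nu_n=-\lambda Fy_{n-2}+o(\sigma)$ and $\nu_n-\nu_{n-1}=\frac12s_{n-1}+o(\sigma)$. By (3.2), $\langle\nu_{n-1},s_{n-1}\rangle\ge0$ and $\langle\nu_n,s_n\rangle\ge0$. Therefore

$$\begin{aligned}\tfrac12\|s_{n-1}\|^2&\le\langle\nu_n,y_n-y_{n-2}\rangle+o(\sigma^2)\\&=\langle\nu_n,y_n-x^*\rangle+\lambda\langle Fy_{n-2},y_{n-2}-x^*\rangle+o(\sigma^2)=o(\sigma^2),\end{aligned}$$

because the last two inner products are $O(D_n+D_{n-2})$. Now (3.3) yields $q_{n-1}=o(\sigma)$ and then $s_n=o(\sigma)$, a contradiction. □

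Next, put

$$E_j=D_j+\alpha_j^2\|x_0-x_j\|^2+(\lambda_{j+1}-\lambda_j)^2\|Fy_j\|^2.$$

A long stretch with small $E_j$ turns out to resemble a Wiener spiral [6], that is, a curve with orthogonal increments. Such a curve needs many dimensions.

**Lemma 3.4** *There is $\rho_0\in(0,1)$, depending only on $\gamma$, with the following property. Let $\dim\mathbb H=m$, $M=2^{22}m$ and $T=M^3+1$, and suppose $\kappa T\le1/2$. Then, for all large $n$,*

$$\rho_0^2\|s_n\|^2\le(T+1)\sum_{j=n-T}^nE_j.$$

*Proof.* Take $n>T$ so large that $\prod_{j=n-T}^{n-1}t_j\le3/2$, which is possible since $e^{1/4}<3/2$. Suppose the inequality fails. Divide all vectors by $\|s_n\|$, so that $\|s_n\|=1$. By Cauchy–Schwarz, $\sum_{j=n-T}^n\sqrt{E_j}<\rho_0$.

By (3.3), $\big|\|s_{j+1}\|-t_j\|s_j\|\big|\le\sqrt{2D_j}+\sqrt{2D_{j+1}}$. For $\rho_0\le1/18$, backward induction gives

$$\tfrac12\le\tfrac23-3\rho_0\le\|s_j\|\le1+3\rho_0\le2\qquad(n-T\le j\le n).$$

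Set $g_j=\lambda_{j+1}Fy_j$ and $p_j=2g_{j-1}+y_j$. Then

$$p_{j+1}-p_j=(s_{j+1}-2q_j)+2(q_j-e_j)+2(\lambda_{j+1}-\lambda_j)Fy_j,$$

$$2\nu_j=y_{j-1}-p_j+(2q_{j-1}-s_j)+2\alpha_j(x_0-x_j).$$

Let $z_j=y_j-p_n$ and $\psi_j=\|z_j\|^2$. From now on, $j$ and $k$ range over $[n-T,n-1]$. If $\rho_0$ is small in terms of $\gamma$, these identities and (3.3) give

$$\|2\nu_j-z_{j-1}\|\le\tfrac1{32},\qquad\|2g_j+z_{j+1}\|\le\tfrac1{32}.$$

In particular, $z_j$ is within distance $3$ of both $2\nu_j$ and $-2g_j$. Since $\langle\nu_j,s_j\rangle\ge0$, we also have

$$\psi_j-\psi_{j-1}=\|s_j\|^2+2\langle z_{j-1},s_j\rangle\ge\tfrac18.\tag{3.4}$$

For $j<k$ and $\Delta=\|y_k-y_j\|$, we claim that

$$|\psi_k-\psi_j-\Delta^2|\le6\Delta.\tag{3.5}$$

The expression inside the absolute value equals $2\langle z_j,y_k-y_j\rangle$, so the upper bound follows from (3.2). By pseudo-monotonicity, either $\langle g_j,y_k-y_j\rangle\le0$ or $\langle g_k,y_j-y_k\rangle\le0$. The first case gives the lower bound directly. The second gives $\psi_j-\psi_k-\Delta^2\ge-6\Delta$, which is stronger by (3.4).

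Taking $k=j+1$ in (3.5) shows $\psi_{j+1}-\psi_j\le16$. Hence $\Delta^2-6\Delta\le16(k-j)$ in general, so $\Delta\le8\sqrt{k-j}$. The error in (3.5) is therefore at most $48\sqrt{k-j}$.

Split $[n-T,n-1]$ into $M$ consecutive intervals of length $M^2$, and let $v_1,\dots,v_M$ be the increments of $y$ over them. By (3.4) and (3.5),

$$M^2/16\le\|v_i\|^2\le64M^2.$$

For $i\ne l$, express $2\langle v_i,v_l\rangle$ through the four squared distances between the endpoints of the two intervals. The $\psi$-terms in (3.5) cancel, leaving $|\langle v_i,v_l\rangle|\le96M^{3/2}$.

The Gram matrix $G$ of the $v_i$ has rank at most $m$. However, Cauchy–Schwarz applied to its eigenvalues gives

$$\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\sum_{i,l}G_{il}^2}\ge\frac{M^6/2^8}{(64^2+96^2)M^5}>\frac M{2^{22}}=m,$$

a contradiction. □

**Theorem 3.1** *For each $\gamma\in[0,2)$ there is $c_\gamma>0$ such that the following holds. Let Assumption 3.1 be fulfilled and $\sum\alpha_n=\infty$. Suppose that either*

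*(i) $\mu\le1/2$, or*

*(ii) $\dim\mathbb H=m<\infty$ and $\mu\le1/2+c_\gamma m^{-6}$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to $P_{\mathcal S}(x_0)$.*

*Proof.* Take $T=2$ in case (i), and $T$ as in Lemma 3.4 in case (ii). Put $\eta=1/(4(T+1))$ and $\mathcal E_n=\sum_{i=0}^TE_{n-i}$. Choose $c_\gamma$ so that (ii) implies $\kappa\le\rho_0^2/(4(T+1)^2)$. Since $\kappa=0$ in case (i), in both cases

$$\kappa\|s_n\|^2\le\eta\,\mathcal E_n\qquad\text{for all large }n.\tag{3.6}$$

Define $b_n=a_n+\eta\sum_{i=1}^T(T+1-i)E_{n-i}$. Then

$$0\le b_n-a_n\le\tfrac14\mathcal E_n,\qquad b_{n+1}-b_n=a_{n+1}-a_n+\tfrac14E_n-\eta\,\mathcal E_n.$$

By (3.3), $\|y_n-x^*\|\le\|x_n-x^*\|+\|q_{n-1}\|+\sqrt{2D_n}$, so $\|Fy_n\|^2=O(1+a_n+D_n)$. Hence, for some $K_1$ and all large $n$,

$$\tfrac14E_n\le(1-\alpha_n)D_n+K_1(\alpha_n^2+\varepsilon_n)(1+a_n).$$

Combining these facts with Lemma 3.2 and (3.6), we obtain

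$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_nh_n+K_1(\alpha_n^2+\varepsilon_n)(1+b_n)+\tfrac12(\alpha_n+\varepsilon_n)\|s_n\|^2-\big(\tfrac\eta2-\tfrac{\alpha_n}4\big)\mathcal E_n.$$

Now apply Lemma 3.3, and put $K_2=K_1+1$. For each $\theta\in(0,1/2]$ and all large $n$,

$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_nh_n+(\theta\alpha_n+K_2\varepsilon_n)(1+b_n)-\tfrac\eta4\mathcal E_n.\tag{3.7}$$

Take $\theta=1/2$ and use $h_n\le\|x_0-x^*\|^2$. The numbers $B_n=\max\{1+b_n,\,2+2\|x_0-x^*\|^2\}$ then eventually satisfy $B_{n+1}\le(1+K_2\varepsilon_n)B_n$. Thus $B:=\sup B_n$ is finite, and $\{x_n\}$ and $\{y_n\}$ are bounded.

We claim that for each $\theta>0$ there is $K$ such that

$$h_n\le\theta+K\mathcal E_n\qquad\text{for all large }n.\tag{3.8}$$

If not, then along a subsequence $h_n>\theta$, $\mathcal E_n\to0$ and $y_n\rightharpoonup z\in\mathcal C$. Along it, Lemma 3.3 gives $s_n\to0$. Hence $q_{n-1}$, $e_n$, $w_n-y_n$ and $d_n$ tend to zero. By (3.2), $\lambda_n\langle Fy_n,x-y_n\rangle\ge\langle d_n,x-y_n\rangle\to0$ for every $x\in\mathcal C$.

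The standard argument, also used in [12], now shows that $z\in\mathcal S$. If $\liminf\|Fy_n\|=0$, then $Fz=0$. Otherwise, for $x\in\mathcal C$ the points

$$x_n'=x+\max\{\langle Fy_n,y_n-x\rangle,0\}\,Fy_n/\|Fy_n\|^2$$

converge to $x$ and satisfy $\langle Fy_n,x_n'-y_n\rangle\ge0$. Therefore $\langle Fx_n',x_n'-y_n\rangle\ge0$, so $\langle Fx,x-z\rangle\ge0$ and Lemma 2.1 applies.

Since $z\in\mathcal S$, along the subsequence $\limsup h_n\le\|x_0-x^*\|^2-\|x_0-z\|^2\le0$. This contradiction proves (3.8).

From (3.7) and (3.8), for all large $n$,

$$b_{n+1}\le(1-\alpha_n)b_n+\theta(1+B)\alpha_n+K_2B\varepsilon_n.$$

As $\theta$ is arbitrary, Lemma 2.2 gives $b_n\to0$. Thus $x_n\to x^*$ and $y_{n-1}=x_n-q_{n-1}\to x^*$. □

## 4 Counterexamples

We first build a periodic sequence of points and operator values, and then fit a problem to it. This general approach to counterexamples is used in [4].

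### 4.1 A Periodic Pattern

Fix $\mu>1/2$ and put $\delta=\min\{\mu,1\}-1/2$, so that $\mu^2\ge1/4+\delta$. A *pattern* is a $P$-periodic sequence $(Y_n,G_n)_{n\in\mathbb Z}$ of pairs of vectors in a Euclidean space. It will prescribe $y_n$ and $\lambda Fy_n$. Set

$$\bar s_n=Y_n-Y_{n-1},\qquad\bar e_n=G_{n-1}-G_n,\qquad\bar\nu_n=Y_{n-1}-Y_n-2G_{n-1}+G_{n-2}.$$

We track four quantities:

$$\begin{aligned}\Gamma_n&=(\tfrac14+\delta)\|\bar s_n\|^2-\|\bar e_n\|^2,\\ \Theta_n&=\langle\bar e_n,\bar\nu_n+G_n\rangle,\\ \Psi_{nj}&=\langle\bar\nu_n,Y_j-Y_n\rangle&&\text{for } j\not\equiv n \pmod P,\\ \Phi_{nj}&=\langle G_n,Y_j-Y_n\rangle&&\text{for } 1\le n<j\le P\text{ and for }(n,j)=(0,1).\end{aligned}$$

They govern, respectively, the stepsize, the contraction step, the projection and pseudo-monotonicity. Each is additive under orthogonal direct sums of patterns with the same period.

**Lemma 4.1** *There is a pattern in $\mathbb R^d$, with $d=O(\delta^{-5})$, such that $\|\bar e_n\|=\mu\|\bar s_n\|>0$ for all $n$, and all $\Theta_n$, $\Psi_{nj}$, $\Phi_{nj}$ are negative.*

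*Proof.* All implied constants in this proof are absolute. Let $\theta=\delta/20$ and $R=\lceil8/\theta\rceil$. The period $P$ is a large even integer, fixed in Step 3, and $Q=P-R-1$.

**Step 1: a travelling wave.** Define functions on $\mathbb Z$, zero where not specified, by

$$U(k)=1+\frac kR\quad(-R\le k\le0),\qquad V(k)=\begin{cases}-1/R,&-R\le k\le-1,\\ \frac12(1-k/R),&0\le k\le R.\end{cases}$$

Let $\hat Y_n=(U(n-i))_{i\in\mathbb Z}$ and $\hat G_n=(V(n-i))_{i\in\mathbb Z}$, and form $\hat s_n,\hat e_n,\hat\nu_n$ as above. The entries of $\hat\nu_n$ are $W(n-i)$, where

$$W(1-R)=\tfrac1R,\qquad W(1)=-\tfrac1R,\qquad W(k)=-V(k)\ \ (2\le k\le R),\qquad W(R+1)=\tfrac1{2R},$$

and $W=0$ elsewhere. Direct computation gives

$$\|\hat s_n\|^2=1+\tfrac1R,\qquad\|\hat e_n\|^2=\tfrac14+\tfrac5{4R}+\tfrac2{R^2},\qquad\langle\hat e_n,\hat\nu_n+\hat G_n\rangle=-\tfrac14-\tfrac1{4R}-\tfrac7{4R^2},$$

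$$\langle\hat G_n,\hat Y_n\rangle=\tfrac1{2R},\qquad\langle\hat G_n,\hat Y_j\rangle\le0\ \ (j>n),\qquad\langle\hat\nu_n,z-\hat Y_n\rangle\le\tfrac2R,$$

where $z$ is any vector with entries in $[0,1]$. The vector $H_n=\hat Y_n+\hat G_{n-1}$ has entries in $[0,1]$, at most $2R$ of them nonzero.

We switch the wave off and restart it once per period. For $1\le n\le P$, put

$$Y_n=\begin{cases}\hat Y_n,&n\le Q,\\0,&n>Q,\end{cases}\qquad G_n=\begin{cases}\hat G_n,&n<Q,\\2^{Q-1-n}H_Q,&Q\le n\le P-2,\\H_0,&n=P-1,\\\hat G_0,&n=P.\end{cases}$$

Only finitely many coordinates are used, and $\|Y_n\|^2,\|G_n\|^2\le2R$. Substitution shows that

$$\bar\nu_n=\hat\nu_n\ \ (1\le n\le Q),\qquad\bar\nu_n=0\ \ (Q<n<P),\qquad\bar\nu_P=-2H_0+2^{-R}H_Q.$$

Hence $\Psi_{nj}\le2/R\le\theta/4$. Also $\Phi_{nj}\le0$: this follows from the formulas above for $n<Q$, from $H_Q\ge0$ for $n=Q$, and from $Y_j=Y_n=0$ for $n>Q$. For $1\le n<Q$ we have $\bar e_n=\hat e_n$ and $\|\bar s_n\|\ge1$, so $\Gamma_n\ge\delta-\theta/4$ and $\Theta_n\le0$.

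**Step 2: strict inequalities and dimension reduction.** Let $(\xi_n)_{n\in\mathbb Z/P\mathbb Z}$ be orthonormal, and consider the pattern $Y_n=\sqrt\theta\,\xi_n$, $G_n=\sqrt\theta(\xi_n-2\xi_{n+1})$. It has

$$\bar e_n=\sqrt\theta(\xi_{n-1}-3\xi_n+2\xi_{n+1}),\qquad\bar\nu_n=\sqrt\theta(\xi_{n-2}-3\xi_{n-1}+3\xi_n).$$

Thus $\Gamma_n\ge-14\theta$, $\Theta_n=-19\theta$, $\Psi_{nj}\le-2\theta$ and $\Phi_{nj}\le-\theta$.

Take its direct sum with the pattern of Step 1. Each of the four quantities is a combination, with bounded total weight, of inner products of the $2P$ vectors $Y_n,G_n$. These vectors have squared norms $O(R)$. Apply Lemma 2.3 with $\varepsilon$ a small absolute multiple of $\theta/R$, so that each quantity changes by at most $\theta/4$. We obtain a pattern in dimension $O(\delta^{-4}\log P)$ with

$$\Psi_{nj},\Phi_{nj}\le-\tfrac34\theta,\qquad\text{and}\qquad\Gamma_n\ge5\theta,\ \ \Theta_n\le\tfrac14\theta\quad(1\le n<Q).\tag{4.1}$$

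Moreover, $\|\bar s_n\|^2,\|\bar e_n\|^2,|\Gamma_n|,|\Theta_n|\le B$ for all $n$, where $1\le B=O(R)$ is independent of $P$.

**Step 3: a pulse that covers the restart.** We need a component with large $\Gamma_n$ for $Q\le n\le P$ that hardly affects the other inequalities. Define

$$A_{-1}=A_0=1,\qquad A_k=\max\big\{A_{k-1}-(\tfrac14+\tfrac\delta2)A_{k-2},\,0\big\}.$$

While $A_k>0$, the ratios $r_k=A_k/A_{k-1}$ satisfy $r_{k-1}>1/4$ and

$$r_k=1-\frac{1/4+\delta/2}{r_{k-1}}\le r_{k-1}+1-\sqrt{1+2\delta}\le r_{k-1}-\frac\delta2.$$

So there is a first index $N\le2/\delta+1$ with $A_N=0$, and $A_k\ge4^{-N}$ for $k\le N-2$.

Put

$$\sigma^2=10^4\,4^NB/\delta,\qquad\Lambda=\lceil2\sigma/\sqrt\theta\rceil,\qquad J=\Lambda+R+3+N.$$

Let $P$ be the least even integer with $P\ge24J^2\sigma^2/\theta$. Then $\log P=O(1/\delta)$.

Choose orthogonal $p_1,\dots,p_N\in\mathbb R^N$ with $\|p_k\|^2=\sigma^2(A_{k-1}-A_k)$, and put $v^k=\sum_{i>k}p_i$. Let $v_1,\dots,v_P$ consist, in this order, of:

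- $P-J$ zeros;
- the *ramp* $(i/\Lambda)v^0$, $i=1,\dots,\Lambda$;
- $R+3$ further copies of $v^0$, the last $R+2$ of which we call the *plateau*;
- the *descent* $v^1,\dots,v^N=0$.

Extend $v_n$ periodically and let $\bar v$ be its mean, so that $\|\bar v\|\le J\sigma/P$. Define a pattern by

$$G_n=\bar v-v_n,\qquad Y_n=v_{n-1}+\sum_{i=1}^{n-1}(v_i-\bar v)\qquad(n\ge1).$$

Then $\bar s_n=2v_{n-1}-v_{n-2}-\bar v$, $\bar e_n=v_n-v_{n-1}$ and $\bar\nu_n=0$. In particular, $\Psi_{nj}=0$.

For all $n$ and $i$, we have $\langle v_n,v_i\rangle\ge0$ and $\langle v_n,v_n-v_{n-1}\rangle\ge0$. Hence $\Theta_n\le\sigma\|\bar v\|\le\theta/4$. For the index pairs of $\Phi$, the vector

$$Y_j-Y_n=\sum_{i=n}^{j-1}v_i+v_{j-1}-v_{n-1}-(j-n)\bar v$$

has norm at most $4J\sigma$. Since $v_n\ne0$ forces $j-n\le J$, we also get $\langle v_n,Y_j-Y_n\rangle\ge-J\sigma\|\bar v\|$. Therefore $\Phi_{nj}\le5J\sigma\|\bar v\|\le\theta/4$.

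Next,

$$\Gamma_n\ge(\tfrac14+\delta)\|2v_{n-1}-v_{n-2}\|^2-\|\bar e_n\|^2-\theta/4.$$

Before the descent, $\|\bar e_n\|^2\le\sigma^2/\Lambda^2\le\theta/4$, so $\Gamma_n\ge-\theta/2$. On the plateau, $\Gamma_n\ge\sigma^2/4-\theta/4\ge3B$. At the $k$th index of the descent, orthogonality gives

$$\|2v_{n-1}-v_{n-2}\|^2=\sigma^2A_{k-2},\qquad\|\bar e_n\|^2=\|p_k\|^2\le(\tfrac14+\tfrac\delta2)\sigma^2A_{k-2},$$

so $\Gamma_n\ge\frac\delta2 4^{-N}\sigma^2-\theta/4\ge3B$. In particular, $\Gamma_n\ge3B$ for the $R+2$ indices $Q\le n\le P$.

Take the direct sum with the pattern of Step 2. By (4.1) and the bound $B$, the sum satisfies

$$\Psi_{nj}<0,\qquad\Phi_{nj}<0,\qquad\Gamma_n>\max\{0,\Theta_n\}\quad\text{for all }n.$$

**Step 4: equality in the stepsize rule.** For this sum, define $\ell_n>0$ by $\ell_n^2=\mu^2\|\bar s_n\|^2-\|\bar e_n\|^2\ge\Gamma_n$. We have $\|\bar s_n\|\le1.1\sigma$ for all $n$. On the plateau, $\|\bar s_n\|\ge0.9\sigma$ and $\|\bar e_n\|\le\sigma/100$. So $\ell_n\le1.1\mu\sigma$ always, and $\ell_n\ge0.8\mu\sigma$ for at least three indices of each parity in a period.

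Within each parity class, every $\ell_n$ is thus less than the sum of the others. These numbers are therefore the side lengths of a closed planar polygon. Place the two polygons in orthogonal planes. Their sides form a periodic sequence $\pi_n\in\mathbb R^4$ with

$$\|\pi_n\|=\ell_n,\qquad\pi_n\perp\pi_{n-1},\qquad\sum_{n=1}^P\pi_n=0.$$

Add, as a last direct summand, a pattern with $Y_n=0$ and $G_{n-1}-G_n=\pi_n$. It leaves $\Psi$ and $\Phi$ unchanged and adds $\ell_n^2$ to $\|\bar e_n\|^2$. It adds $\langle\pi_n,\pi_{n-1}-\pi_n\rangle=-\ell_n^2\le-\Gamma_n$ to $\Theta_n$. All the required relations now hold, and the dimension is $O(\delta^{-4}\log P)+N+4=O(\delta^{-5})$. □

### 4.2 Realization by a Variational Inequality

The next lemma is a smooth variant of Afriat's construction in revealed preference theory [1].

**Lemma 4.2** *Let finitely many pairs $(z_i,g_i)$ in $\mathbb R^m\times\mathbb R^m$ satisfy $\langle g_i,z_j-z_i\rangle<0$ whenever $i<j$. Then there are $C^\infty$ functions $\varphi\ge1$ and $f$, with $f$ strongly convex, such that $F=\varphi\nabla f$ is Lipschitz and strongly pseudo-monotone on $\mathbb R^m$, and $Fz_i=g_i$ for all $i$.*

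*Proof.* Choose $t>0$ so small that $l_i(x)=\langle g_i,x-z_i\rangle+t$ is negative at $z_j$ for all $j>i$. Choose $c_j\in(0,1]$ successively so that $c_jl_j(z_i)<c_it$ for all $i<j$. At $z_i$, the function $c_il_i$ is then strictly larger than every other $c_jl_j$. For small $\eta>0$, the same holds for the functions $c_il_i(x)+\eta\|x-z_i\|^2$.

Their maximum has the form $\eta\|x\|^2+p(x)$, where $p$ is convex, Lipschitz, and affine near each $z_i$. Let $\tilde p$ be the convolution of $p$ with a smooth probability density supported in a small ball. Then $f=\eta\|\cdot\|^2+\tilde p$ is strongly convex, has Lipschitz gradient, and satisfies $\nabla f(z_i)=c_ig_i$.

Take a smooth $\varphi\ge1$, equal to $1$ outside a compact set, with $\varphi(z_i)=1/c_i$. Then $F=\varphi\nabla f$ is Lipschitz and $Fz_i=g_i$. If $\langle Fv,u-v\rangle\ge0$, then $\langle\nabla f(u),u-v\rangle\ge2\eta\|u-v\|^2$, and multiplying by $\varphi(u)\ge1$ preserves this bound. □

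**Theorem 4.1** *Let $\mu>1/2$ and $\delta=\min\{\mu,1\}-1/2$, and let $\lambda_0$, $\{\alpha_n\}$, $\{\tau_n\}$ be as in Algorithm 3.1. There are a polytope $\mathcal C\subset\mathbb R^m$, with $m\le C_0\delta^{-5}$ for an absolute constant $C_0$, an operator $F=\varphi\nabla f$ as in Lemma 4.2, and a point $x_0=y_{-1}\in\mathcal C$ with the following property. For every $\gamma\ge0$, the sequences $\{x_n\}$ and $\{y_n\}$ are eventually periodic and do not converge, and no $y_n$ solves (1.1).*

*Proof.* Take the pattern of Lemma 4.1 and put $X_k=Y_{k-1}+\bar e_{k-1}$. Then

$$X_k-G_{k-1}=Y_k+\bar\nu_k,\qquad X_k-X_{k+1}=\bar\nu_k+G_k\ne0.$$

Choose $\eta\in(0,1)$ such that, for all $j,k$ and all $\|\zeta\|\le3\eta$,

$$\langle\bar\nu_k+\zeta,Y_j-Y_k\rangle\le0,\qquad\langle\bar e_k,\bar\nu_k+G_k+\zeta\rangle<0.\tag{4.2}$$

We make the algorithm wait until $\alpha_n$ is small and then steer it onto the pattern. Work in $\mathbb R^d\times\mathbb R$, call the last coordinate the height, and let $\mathbf k=(0,1)$. Below, implied constants depend only on the pattern and $\mu$, and $Z$ is sufficiently large in terms of these. Put

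$$x_0=y_{-1}=(0,(1+1/\mu)Z),\qquad p^*=(Y_0+G_{-1},Z).$$

**Waiting points.** Let $\lambda_n'=\lambda_0+\sum_{i<n}\tau_i$, $\chi_{-1}=0$ and $\chi_n=(1-\alpha_n)\chi_{n-1}+\lambda_n'$. Since $\alpha_n\to0$, the sequence $\chi_n$ is unbounded. Choose $N$ such that $\chi_N>\chi_n$ for all $n<N$, and $\alpha_n\le\eta/Z^2$ for all $n\ge N$. Every iterate below has norm $O(Z)$, so $\|w_n-x_n\|\le\eta$ for $n\ge N$.

For small $c>0$, set $z_n=x_0-c\chi_n\mathbf k$ for $-1\le n\le N$, and prescribe

$$Fz_n=c\,\mathbf k\quad(n<N),\qquad Fz_N=(x_0-p^*)/\lambda_N'.$$

These points will belong to $\mathcal C$. By induction, $y_n=z_n$ and $\lambda_n=\lambda_n'$ for $n\le N$, while $e_n=0$ and $x_{n+1}=z_n$ for $n<N$.

As $c\downarrow0$, we have $u_N\to p^*$ and $\langle e_N,d_N\rangle\to-\|x_0-p^*\|^2$, and the positive number $\lambda:=\lambda_{N+1}$ tends to zero. Write $g=\lambda Fz_N$. Fix $c$ so small that

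$$\beta_N=0,\qquad\|g\|+\|u_N-p^*\|\le\eta/2,\qquad\|z_N-x_0\|\le1.$$

Then $x_{N+1}=u_N$, and both $w_{N+1}$ and $p:=w_{N+1}-g$ lie within $2\eta$ of $p^*$.

**The problem.** Prescribe $\lambda Fp=(G_0,h)$ and $\lambda F(Y_k,0)=(G_k,h')$ for all $k$. Here $h$ and $h'$ are the larger roots of

$$\|(G_0,h)-g\|=\mu\|p-z_N\|,\qquad\|(G_1,h')-(G_0,h)\|=\mu\|(Y_1,0)-p\|.\tag{4.3}$$

Thus $h=Z+O(1)$ and $h'-h=\mu Z+O(1)$. Let $\mathcal C$ be the convex hull of the points $z_n$, $p$ and $(Y_k,0)$.

List the distinct $z_n$ by decreasing height, ending with $z_N$. Then list $p$, and then $(Y_1,0),\dots,(Y_P,0)$. Each listed point $z$ and each later point $z'$ satisfy $\langle Fz,z'-z\rangle<0$:

- For $z_n$ with $n<N$, this holds because later points are lower.
- For $z_N$ and $p$, rescale by $\lambda_N'$ and $\lambda$, respectively. The height contributes a negative term of order $Z^2$, and the other coordinates contribute $O(1)$.
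- For $(Y_k,0)$, it is the inequality $\Phi_{kj}<0$.

Lemma 4.2 now provides $F$. These inequalities, together with $\Phi_{01}<0$ for the last point, also show that no listed point is a solution.

The points $z_n$ and $p$ have height at least $Z-2$, and their other coordinates are $O(1)$. With (4.2), this gives

$$P_{\mathcal C}(Y_k+\bar\nu_k+\zeta,\,t)=(Y_k,0)\qquad\text{if }\|\zeta\|\le3\eta\text{ and }t\le-Z/2.\tag{4.4}$$

**Entering the cycle.** At $n=N+1$, we have $y_n=p$, $d_n=(G_0,h)$ and $e_n=g-d_n$. So $\beta_n=0$, and $\lambda_{n+1}=\lambda$ by (4.3). Moreover, $x_{n+1}=w_n-(G_0,h)=(X_1+\zeta,O(1))$ with $\|\zeta\|\le2\eta$.

At $n=N+2$, (4.4) gives $y_n=(Y_1,0)$. Then $e_n=(\bar e_1,h-h')$ and $d_n=(O(1),\mu Z+O(1))$. Again $\beta_n=0$ and $\lambda_{n+1}=\lambda$, and $x_{n+1}=(X_2,h-h')$.

**Staying on the cycle.** Suppose that $n>N+2$, $\lambda_n=\lambda$, $y_{n-1}=(Y_{k-1},0)$ and $x_n=(X_k,t)$ with $h-h'\le t\le0$. Then $w_n=(X_k+\zeta,t')$ with $\|\zeta\|\le\eta$ and $t'\le1$. By (4.4), $y_n=(Y_k,0)$, so $e_n=(\bar e_k,0)$. By (4.2),

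$$\langle e_n,d_n\rangle=\langle\bar e_k,\bar\nu_k+G_k+\zeta\rangle<0.$$

Hence $\beta_n=0$ and $x_{n+1}=(X_{k+1},0)$. Finally, $\|\bar e_k\|=\mu\|\bar s_k\|$ gives $\lambda_{n+1}=\min\{\lambda,\lambda+\tau_n\}=\lambda$.

By induction the iterates follow the pattern forever. They do not converge, since $X_{k+1}\ne X_k$ and $Y_{k+1}\ne Y_k$. As $\beta_n=0$ for every $n$, the trajectory does not depend on $\gamma$. □

**Corollary 4.1** *Fix $\gamma\in[0,2)$ and $\lambda_0,\{\alpha_n\},\{\tau_n\}$ as in Algorithm 3.1, with $\sum\alpha_n=\infty$. Call $\mu>0$* admissible *for $\mathbb H$ if $\{x_n\}$ converges strongly to a solution for every problem (1.1) in $\mathbb H$ satisfying Assumption 3.1 and all starting points.*

*(i) If $\dim\mathbb H=\infty$, then $\mu$ is admissible if and only if $\mu\le1/2$.*

*(ii) In $\mathbb R^m$, every $\mu\le1/2+c_\gamma m^{-6}$ is admissible. If $m\ge32C_0$, no $\mu\ge1/2+(C_0/m)^{1/5}$ is admissible.*

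*Proof.* Combine Theorems 3.1 and 4.1. The example extends to any space of larger dimension by using $\mathcal C\times\{0\}$ and the operator $(x,x')\mapsto(Fx,0)$, which satisfies Assumption 3.1. □

**Remark 4.1** *We compare these results with the earlier ones.*

*(i) Relative to [12], the coupling of $\mu$ and $\gamma$ in (1.4) is unnecessary. On the other hand, no choice of $\gamma$, $\lambda_0$, $\{\alpha_n\}$ or $\{\tau_n\}$ allowed in Algorithm 3.1 raises the dimension-free bound above $1/2$.*

*(ii) Theorem 4.1 allows $\gamma=0$ and $\alpha_n\equiv0$, with or without $\tau_n\equiv0$. So it also applies to the unanchored method (1.2) with the rule (1.3).*

*(iii) The inclusion example of [11] is planar and fails at the endpoint $1/2$. For PCM-ep on variational inequalities, the endpoint is admissible, and the dimension of any counterexample must tend to infinity as $\mu\downarrow1/2$. Both proofs use (3.2), which has no counterpart for a skew operator.*

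## 5 Conclusion and Discussion

Under the assumptions of Corollary 4.1, the adaptive stepsize constant of PCM-ep can be as large as $1/2$, and no larger constant works in all dimensions. The failure occurs even when (1.1) is equivalent to minimizing a strongly convex function over a polytope. In $\mathbb R^m$, the room above $1/2$ is positive and decays polynomially in $m$.

The exponents $6$ and $1/5$ do not match, and we do not know the true order. Our examples also rely on pseudo-monotonicity, and on the fact that (1.3) compares only consecutive iterates. They do not determine the limit for monotone operators, or for constant stepsizes measured against the global Lipschitz constant.
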